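# Clique Inequalities for Proportional Symbol Maps: The Worst-Case Gap Is Twice the Number of Radii

Claude

*Autonomous unpublished manuscript*

A stacking drawing of a proportional symbol map places opaque disks on top of one another, and the max-total problem asks for the order that leaves the most border visible. Kunigami, de Rezende, de Souza, and Yunes strengthened an integer programming model of this problem with clique inequalities on the arcs of the arrangement. We ask how far the resulting linear relaxation can be from the optimum. For maps with at most $s$ distinct radii, we prove that the supremum of the ratio between the two values is exactly $2s$. The upper bound comes with a polynomial-time $2s$-approximation algorithm, which takes the arcs and their lengths as input and places no limit on overlap. If only the cliques that come from faces are kept, the ratio can be $\Omega(n^{1/6})$ for $n$ congruent disks. We also prove that, unless P = NP, the problem has no polynomial-time approximation scheme even for congruent disks.

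*Keywords:* symbol maps; integrality gap; clique inequalities; approximation algorithms; computational geometry

## 1. Introduction

A proportional symbol map shows a quantity measured at several locations by drawing at each one a disk whose size encodes the value. When the disks are opaque and overlap, the order in which they are stacked decides how much of their borders can be seen. The *max-total* problem of Cabello et al. (2010) asks for an order that maximizes the total length of visible border. They proved NP-hardness for a more permissive kind of drawing and left the complexity for stacking drawings open.

Kunigami et al. (2014) solved real instances by integer linear programming (ILP), and Cano et al. (2015) later gave faster models. Among the facet-defining inequalities of Kunigami et al. are *clique inequalities*: if every two arcs of a set hide each other, at most one of them is visible. Their implementation used only the cliques found around faces of the arrangement. Even so, it solved eight of their nine hardest components without branching. This raises a question: what do clique inequalities guarantee, and which feature of a map does the guarantee depend on?

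The answer is the number $s$ of distinct radii, which is small when data values are grouped into a few size classes. Our contributions are (i) a complete linear description of the visibility of upper arcs on disks of one radius; (ii) a proof that the relaxation with all clique inequalities has worst-case integrality gap exactly $2s$, together with a $2s$-approximation algorithm; (iii) a proof that face cliques alone leave an unbounded gap when $s=1$; and (iv) a proof that, unless P = NP, the max-total problem for unit disks cannot be approximated arbitrarily well in polynomial time. The lower bounds hold for true arc lengths. We know of no earlier constant-factor guarantee or hardness result for this problem on congruent disks.

The closest structural results come from economics. Rose (1958) showed that, for points marked on budget lines in the plane, every cycle of revealed preferences forces a cycle of length two. Boodaghians and Vetta (2015) showed that the graph of these two-cycles is perfect. Proposition 1 carries both facts from lines to half-borders of congruent disks. Boodaghians and Vetta also introduced the marked disks of §5, under the name *oriented discs*, and proved that feedback vertex set is NP-hard on their digraphs. That result counts marks rather than lengths and concerns exact optimization. Nivasch et al. (2014) studied how small the max-total optimum can be for unit disks, and we use one of their bounds for (iii).

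We fix terminology in §2 and define the relaxations in §3. The polyhedral results and the algorithm appear in §4. In §5 we develop a tool for building maps, and in §6 we state the lower bounds. Open questions follow in §7. The proofs are collected in the supplement after the references.

## 2. Problem Statement and Terminology

A *map* $S$ is a set of $n$ distinct disks in the plane. Their borders divide the plane into *faces*, meet at *vertices*, and are cut by the vertices into open *arcs*. We use the notation of Kunigami et al. (2014):

- $R \equiv$ set of all arcs.
- $l_r \equiv$ length of arc $r$.
- $d_r \equiv$ disk whose border contains $r$.
- $S_r^I \equiv$ set of disks whose interior contains $r$.

Kunigami et al. merge certain arcs that have the same $d_r$ and $S_r^I$. Our statements and proofs hold with or without this merging.

Given a stacking order, a point on the border of a disk is *visible* if it is not interior to any higher disk. Thus $r$ is visible exactly when $d_r$ is above every disk of $S_r^I$. Let $\mathrm{OPT}(S)$ be the largest visible length over all orders. Let $P(S)\subseteq\mathbb R^R$ be the convex hull of the incidence vectors of sets of arcs that can be visible simultaneously.

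Arcs $r$ and $q$ *conflict* if $d_r\in S_q^I$ and $d_q\in S_r^I$. The graph $G_R$ has node set $R$ and joins conflicting arcs. Suppose that some arcs belong to distinct disks and lie on the boundary of a face contained in all of those disks. They then form a clique of $G_R$, which we call a *face clique*.

## 3. Two Linear Relaxations

The second ILP model of Kunigami et al. has a variable $x_r$ for "arc $r$ is visible" and a variable $w_{ij}$ for "disk $i$ is above disk $j$." Its relaxation maximizes $\sum_r l_rx_r$ over variables in $[0,1]$ subject to

$$w_{ij}+w_{ji}=1,\qquad i,j\in S\text{ distinct},\tag{1}$$

$$w_{ij}+w_{jk}-w_{ik}\le 1,\qquad i,j,k\in S\text{ distinct},\tag{2}$$

$$x_r\le w_{d_rj},\qquad r\in R,\ j\in S_r^I.\tag{3}$$

Two families of cuts strengthen it. At a vertex where exactly two borders cross, let $r_1,r_3$ be the incident arcs of one border and $r_2,r_4$ those of the other, where $r_3$ and $r_4$ each lie inside the other disk. The *vertex inequalities* are

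$$x_{r_1}\ge x_{r_3},\quad x_{r_2}\ge x_{r_4},\quad x_{r_3}+x_{r_4}\ge x_{r_1},\quad x_{r_3}+x_{r_4}\ge x_{r_2}.\tag{4}$$

The *clique inequalities* are

$$\sum_{r\in K}x_r\le 1,\qquad K\text{ a clique of }G_R.\tag{5}$$

Let $\mathrm{LP}(S)$ be the optimal value under (1)–(5). Let $\mathrm{LP}_F(S)$ be the optimal value when (5) is imposed only for face cliques. The latter is the relaxation that Kunigami et al. supplied to their solver. We have $\mathrm{OPT}(S)\le \mathrm{LP}(S)\le \mathrm{LP}_F(S)$.

## 4. Polyhedral Results

### 4.1. Upper Arcs of Congruent Disks

An arc $r$ is *upper* if it meets the open upper semicircle of $d_r$, and *lower* if it meets the open lower semicircle. Every arc is of at least one kind. Fix a radius $\rho$, and let $U$ be the set of upper arcs on disks of radius $\rho$. By reflection, the next two results also hold for lower arcs.

**Proposition 1.** *For $r,q\in U$, write $r\prec q$ if they conflict and the center of $d_r$ is strictly to the right of the center of $d_q$. Then $\prec$ is a strict partial order whose comparable pairs are exactly the conflicting pairs of $U$. The arcs of any antichain can be made visible simultaneously, by an order computable in polynomial time.*

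**Proposition 2.** *The projection of $P(S)$ onto $\mathbb R^U$ is described by $x\ge0$ and the inequalities (5) with $K\subseteq U$.*

These inequalities have a compact form. For $x\geq 0$, they hold if and only if there are numbers $z_r$, $r\in U$, with $x_r\le z_r\le1$ and with $z_r+x_q\le z_q$ whenever $r\prec q$. One can take $z_r$ to be the largest $x$-weight of a chain ending at $r$.

### 4.2. An Upper Bound on the Gap

**Proposition 3.** *Suppose $S$ has at most $s$ distinct radii. From the data $(l_r,d_r,S_r^I)_{r\in R}$, one can compute in polynomial time an order whose visible length is at least $\mathrm{LP}(S)/(2s)$. In particular, $\mathrm{LP}(S)\le 2s\,\mathrm{OPT}(S)$. The same holds if the lengths are replaced by arbitrary nonnegative weights.*

Here arithmetic operations on the $l_r$ are counted at unit cost.

## 5. From Marked Disks to Maps

It is easier to control one point on each border than the whole border. We now show that examples built from such points can be converted into maps.

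A *marked disk* $a$ consists of a center $c_a$, a radius $\rho_a$, and a unit vector $u_a$, its *direction*. Its *mark* is $p_a=c_a+\rho_au_a$. A *configuration* $\mathcal C$ is a finite set of marked disks whose *clearance*

$$\min_{a\ne b}\bigl|\,|p_a-c_b|-\rho_b\bigr|$$

is positive. Its digraph has an edge $a\to b$ when $p_a$ is interior to disk $b$. Let $\alpha(\mathcal C)$ be the largest size of an *acyclic set*, meaning a set that induces no directed cycle.

We replace each marked disk by a *bundle* of congruent disks that can show very little border away from the mark. Let $e=(1,0)$. The *$\delta$-window* of a unit disk with center $c$ is $\{c+v: |v|=1,\ |v-e|\le\delta\}$.

**Proposition 4.** *Let $\delta=1/T$ for an integer $T\ge2$. In time polynomial in $T$, one can construct a set $B$ of unit disks, with rational centers within $\delta$ of the origin, that has the following property. If $\Lambda$ is the largest length that an order of $B$ shows inside the $\delta$-windows, then every order shows at most $\delta\Lambda$ outside them.*

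Note that $\Lambda>0$, since the top disk is visible. For $a\in\mathcal C$, obtain $B_a$ from $B$ by rotating $e$ to $u_a$, scaling by $\rho_a$, and translating by $c_a$. The windows move with the disks. Put $S(\mathcal C,\delta)=\bigcup_aB_a$. This map has the same set of radii as $\mathcal C$.

**Proposition 5.** *Let $\mathcal C$ have radii in $[\rho_-,\rho_+]$ and clearance greater than $3\delta\rho_+$. Then*

$$\rho_-\Lambda\,\alpha(\mathcal C)\le \mathrm{OPT}(S(\mathcal C,\delta))\le\rho_+\Lambda\bigl(\alpha(\mathcal C)+\delta|\mathcal C|\bigr).$$

*From an order with visible length $V$, one can compute in polynomial time an acyclic set of size at least $V/(\rho_+\Lambda)-\delta|\mathcal C|$.*

## 6. Lower Bounds

### 6.1. The Gap with All Cliques

Clique inequalities detect directed cycles of length two. We therefore look for configurations that have no such cycles and yet have only small acyclic sets.

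**Proposition 6.** *For every integer $s\ge1$ and every $\varepsilon\in(0,1)$, there is a nonempty configuration $\mathcal C$ with at most $s$ distinct radii, all in $[1-\varepsilon,1+\varepsilon]$, whose digraph is a tournament and which satisfies $|\mathcal C|\ge(2s-\varepsilon)\alpha(\mathcal C)$.*

This leads to our main result.

**Proposition 7.** *For every integer $s\ge1$,*

$$\sup\left\{\frac{\mathrm{LP}(S)}{\mathrm{OPT}(S)}: S\text{ has at most }s\text{ distinct radii}\right\}=2s.$$

*The supremum is unchanged if the radii are confined to any fixed neighborhood of 1.*

The fractional solutions in the proof have $w_{ij}=1/2$ for all $i\ne j$. This point is the average of an order and its reverse. Hence no valid inequality in $w$ alone reduces the supremum, and this includes the odd-cycle inequalities of Kunigami et al.

### 6.2. The Gap with Face Cliques

The cliques that do not come from faces are essential to Proposition 3.

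**Proposition 8.** *For infinitely many $n$, there is a map $S$ of $n$ unit disks with $\mathrm{LP}_F(S)/\mathrm{OPT}(S)=\Omega(n^{1/6})$.*

### 6.3. Hardness for Congruent Disks

For congruent disks, the upper arcs and the lower arcs can each be optimized exactly. Optimizing both at once is hard.

**Proposition 9.** *There is a constant $\gamma>0$ such that, unless P = NP, no polynomial-time algorithm finds an order of visible length at least $(1-\gamma)\mathrm{OPT}(S)$ for every map $S$ of unit disks with rational centers.*

## 7. Conclusions

The worst-case strength of the clique relaxation is governed by the number of distinct radii, however close those radii are. The cliques that give the factor $2s$ have a polynomial-size formulation, whereas face cliques give no constant factor even for one radius. Our extremal maps overlap far more heavily than typical data, and we have not tested whether the additional cliques shorten solution times.

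Two questions remain. Can a polynomial-time algorithm beat the factor 2 for congruent disks? How fast can the clique gap grow with $n$ when the radii are unrestricted?

---

# Supplement: Proofs

## A.1. Preliminaries

We use two observations repeatedly. First, for a unit vector $v$, the point $c+\rho v$ is interior to the disk with center $c'$ and the same radius $\rho$ if and only if

$$2\rho\langle c'-c,v\rangle>|c'-c|^2.\tag{6}$$

Second, given an ordered subset $B\subseteq S$, define its *subdrawing vector* by setting $x_r=1$ if $d_r\in B$ and $d_r$ is above every disk of $S_r^I\cap B$, and $x_r=0$ otherwise. This vector satisfies (5), because two conflicting arcs require opposite orders of their disks.

It also satisfies (4). If neither disk at the vertex is in $B$, all four variables vanish. If only one is, its two variables are equal and the other two vanish. If both are, the first two inequalities are immediate. Moreover, if $x_{r_1}=1$ or $x_{r_2}=1$, then the higher of the two disks is above all disks of $B$ that have the vertex in their interior, so $x_{r_3}=1$ or $x_{r_4}=1$.

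Since (4) is homogeneous, we obtain the following fact.

(∗) *A nonnegative combination of subdrawing vectors whose entries are at most $1/2$ satisfies (1)–(4) together with $w\equiv1/2$.*

## A.2. Polyhedral Results

**Proof of Proposition 1.** Scale so that $\rho=1$. For $r\in U$, let $(a_r,b_r)$ be the center of $d_r$. Choose a point $p_r$ of $r$ on the open upper semicircle, and let $t_r$ be its abscissa. Write $r\to q$ if $p_r$ is interior to $d_q$, that is, if $d_q\in S_r^I$.

*Step 1: Extending the semicircles.* Choose $\tau\in(0,1)$ larger than all those numbers $|t_r-a_q|$ that are less than 1. Define

$$\varphi(t)=\begin{cases}\sqrt{1-t^2},&|t|\le\tau,\\ \sqrt{1-\tau^2}-L(t^2-\tau^2),&|t|>\tau,\end{cases}\qquad F_r(t)=b_r+\varphi(t-a_r).$$

For large $L$, the function $\varphi$ is strictly concave, and $F_q(t_r)<F_r(t_r)$ whenever $|t_r-a_q|\ge1$. By strict concavity, $F_r-F_q$ is strictly increasing if $a_r>a_q$. It is constant if $a_r=a_q$.

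Write $r\Rightarrow q$ if $F_r(t_r)<F_q(t_r)$. This means that $|t_r-a_q|<1$ and $p_r$ is strictly below the upper semicircle of $d_q$. Thus $r\to q$ implies $r\Rightarrow q$.

*Step 2: Arcs $r,q$ conflict if and only if $r\Rightarrow q\Rightarrow r$.* Only sufficiency needs proof. If $r\Rightarrow q\Rightarrow r$, then $F_r-F_q$ changes sign, so $a_r\ne a_q$. Say $a_r>a_q$. Then $t_r<t_q$, and both lie in $J=(a_r-1,a_q+1)$.

Put $h_r(t)=\sqrt{1-(t-a_r)^2}$, define $h_q$ likewise, and let $H=h_q(a_r-1)=h_r(a_q+1)$. Across $J$, the difference $h_r-h_q$ increases strictly from $-H$ to $H$. The two upper semicircles cross between $t_r$ and $t_q$, so $|b_r-b_q|<H$. The sum $h_r+h_q$ is concave and equals $H$ at both ends of $J$. Hence $|b_r-b_q|<h_r+h_q$ throughout $J$.

Over $J$, each upper semicircle is therefore strictly above the lower semicircle of the other disk. It follows that $r\to q\to r$. The argument also shows that every conflicting pair is comparable under $\prec$.

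*Step 3: Transitivity.* If $r\prec q$, then $t_r<t_q$, with $F_r<F_q$ on $(-\infty,t_r]$ and $F_r>F_q$ on $[t_q,\infty)$. So $r\prec q\prec q'$ gives $F_r<F_q<F_{q'}$ at $t_r$ and $F_r>F_q>F_{q'}$ at $t_{q'}$. By Step 2, $r\prec q'$.

*Step 4: Antichains can be drawn.* Let $A$ be a nonempty antichain and $F=\max_{r\in A}F_r$. We claim that $F_r(t_r)=F(t_r)$ for some $r\in A$.

Divide the real line, from left to right, into closed intervals $I_1,\dots,I_m$ of positive length such that $F=F_{r_k}$ on $I_k$ and consecutive functions differ. If the claim fails, then $t_{r_k}\notin I_k$ for every $k$. So $t_{r_1}$ is to the right of $I_1$, and $t_{r_m}$ is to the left of $I_m$. For some $k$, therefore, the common endpoint $\xi$ of $I_k$ and $I_{k+1}$ satisfies $t_{r_{k+1}}<\xi<t_{r_k}$. The function $F_{r_{k+1}}-F_{r_k}$ is strictly increasing and vanishes at $\xi$. Thus $r_k\Rightarrow r_{k+1}\Rightarrow r_k$, and these arcs conflict by Step 2. This contradiction proves the claim.

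The claim says that every nonempty antichain has a sink under $\Rightarrow$. Hence $\to$ has no directed cycle within $A$. Now require $d_r$ to be above $d_q$ whenever $r,q\in A$ and $r\to q$. Whether $r\to q$ holds depends on $q$ only through $d_q$, so a cycle of requirements would give a directed cycle within $A$. We can therefore stack the disks $d_r$, $r\in A$, in a topological order and put all other disks below them. Every arc of $A$ is then visible. □

**Proof of Proposition 2.** By Proposition 1, the projection is the convex hull of the incidence vectors of antichains, and the cliques in $U$ are the chains. For any finite poset, this convex hull is described by nonnegativity and the inequalities $\sum_{r\in K}x_r\le1$ for chains $K$ (Stanley 1986). □

**Proof of Proposition 3.** The upper and lower arcs of each radius form at most $2s$ sets that cover $R$. Let $x$ be optimal for $\mathrm{LP}(S)$. One of these sets, say $U$, has $\sum_{r\in U}l_rx_r\ge \mathrm{LP}(S)/(2s)$. By Proposition 2, $U$ contains an antichain of at least this weight.

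A maximum-weight antichain of a poset can be found in strongly polynomial time by network flow (Schrijver 2003, Chapter 14). Compute one in each of the sets, and draw the heaviest as in Proposition 1. □

## A.3. From Marked Disks to Maps

**Proof of Proposition 4.** We first concentrate the visible length in two opposite directions, and then suppress one of them.

*Step 1: Two directions.* The *opposite window* of a disk is the reflection of its window through its center. We construct a set $B_0(T)$ of unit disks, with centers within $1/T$ of the origin, and a number $\Lambda_0$ such that:

- the largest length that an order shows in the $1/T$-windows is $\Lambda_0$, and the same is true of the opposite windows;
- every order shows at most $\Lambda_0/T$ elsewhere.

We start from a lattice with many small projections, of the kind familiar from incidence geometry. Put $A=456T^3$, $Q=A^2$, and $\sigma=1/(8A^2QT)$, and define

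$$G=\{(a,b/Q): a,b\in\mathbb Z,\ 0\le a<A,\ 0\le b<AQT\},\qquad Z=G+\sigma G.$$

Let $\ell_t(z)=\langle z,(t,1)\rangle$. For distinct $g,g'\in G$ and $t\in I=[2AT,4AT]$,

$$1/Q\le|\ell_t(g-g')|\le4A^2T.$$

Indeed, the absolute value is at least $AT$ if the first coordinates differ, and is a nonzero multiple of $1/Q$ otherwise. Since $4A^2T\sigma<1/Q$, distinct pairs $(g,g')$ give distinct values $\ell_t(g+\sigma g')$ for every $t\in I$. Thus $N:=|Z|=|G|^2$, and by continuity $\ell_t$ sorts $Z$ in the same order for all $t\in I$.

The set $Z$ contains the origin and has diameter at most $4AT$. Let $B_0(T)$ consist of the unit disks centered at the points of $\eta Z$, where $\eta=1/(8NA^3)$. Let $\Lambda_0$ be the largest length shown in the windows. Because $Z$ has a center of symmetry, the opposite windows have the same maximum.

Stack the disks by their values of $\ell_t$, $t\in I$, with the smallest on top. By (6), every disk is visible in all directions $v(t)=(t,1)/\sqrt{1+t^2}$ with $t\in I$. These directions lie in the window, so

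$$\Lambda_0\ge N\int_I\frac{dt}{1+t^2}\ge\frac{N}{8AT}.\tag{7}$$

Now fix any order. A direction outside both windows has the form $\pm v(t)$ with $|t|\le T$. Call a direction $v$ *exposed* at $z\in Z$ if $\langle z-z',v\rangle>0$ for every $z'$ whose disk is above that of $z$.

Consider a grid value $t\in Q^{-1}\mathbb Z\cap[-T,T]$. There are at most $3QT$ of these. On $G$, the function $\ell_t$ takes values in $Q^{-1}\mathbb Z\cap(-AT,2AT)$, so it takes at most $3AQT=3|G|/A$ values. On $Z$ it therefore takes at most $9N/A^2$ values. Points at which $v(t)$ is exposed have distinct values of $\ell_t$, so there are at most $9N/A^2$ of them. The same holds for $-v(t)$.

For fixed $z$ and a fixed sign, the values $t\in[-T,T]$ that give exposed directions form an interval. If it contains $k$ grid values, its length is at most $(k+1)/Q$, and the corresponding angle is no larger. Summing over $z$ and both signs, the exposed directions outside both windows have total angle at most

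$$\frac2Q\left(3QT\cdot\frac{9N}{A^2}+N\right)\le\frac{56TN}{A^2}.$$

If $\eta z+v$ is visible but $v$ is not exposed at $z$, then (6) gives $0\le2\langle z'-z,v\rangle\le\eta|z'-z|^2$ for some $z'\ne z$. For each ordered pair, these directions have angle $2\arcsin(\eta|z'-z|/2)\le8\eta AT$. All pairs together contribute at most $8\eta ATN^2=TN/A^2$. So the visible length outside both windows is at most $57TN/A^2$. By (7) and the choice of $A$, this is at most $\Lambda_0/T$.

*Step 2: One direction.* Put $\beta=\delta/2$. Choose $2T$ rational unit vectors $u_i$ within $\delta/2$ of $e$, at mutual distances $\Omega(T^{-2})$. For each $i$, take a copy of $B_0(T')$, rotate $e$ to $u_i$, and translate by $\beta u_i$. Let $B$ be the union of the copies, and let $\Lambda_0$ now refer to $B_0(T')$.

In copy $i$, the centers are within $1/T'$ of $\beta u_i$. The windows and opposite windows are within $2/T'$ of $(\beta+1)u_i$ and $(\beta-1)u_i$, respectively. Moreover,

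$$|(\beta\pm1)u_i-\beta u_j|^2=1+\beta(\beta\pm1)|u_i-u_j|^2.$$

Let $T'\geq 2T$ be a sufficiently large constant multiple of $T^5$. Then the windows of each copy are outside all disks of the other copies, while its opposite windows are interior to all of those disks. The centers of $B$ are within $\delta$ of the origin, and the windows of the copies lie inside the $\delta$-windows of $B$.

Ordering each copy optimally gives $\Lambda\ge2T\Lambda_0$. In any order, only the copy that contains the top disk can show anything in its opposite windows. The visible length outside the $\delta$-windows is thus at most $\Lambda_0+2T\Lambda_0/T'\le2\Lambda_0\le\delta\Lambda$. All coordinates are rational, and the construction takes time polynomial in $T$. □

**Proof of Proposition 5.** Window points of $B_a$ are within $2\delta\rho_+$ of $p_a$, and centers of $B_b$ are within $\delta\rho_+$ of $c_b$. Let $a\ne b$. By the clearance assumption, the windows of $B_a$ are interior to every disk of $B_b$ if $a\to b$, and are outside every disk of $B_b$ otherwise. In particular, different bundles share no disk.

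Given an acyclic set, stack its bundles one after another so that $B_a$ is above $B_b$ whenever $a\to b$. Order each bundle optimally for its windows, and put all remaining disks below. Each chosen bundle shows at least $\rho_-\Lambda$, which proves the lower bound.

Conversely, fix an order with visible length $V$. Let $X$ consist of those $a$ for which the top disk of $B_a$ is above the top disk of $B_b$ for every edge $a\to b$. This set is acyclic, and a bundle outside it shows nothing in its windows. No bundle shows a point that it would not show on its own in the induced order. Proposition 4 therefore gives $V\le\rho_+\Lambda(|X|+\delta|\mathcal C|)$. □

## A.4. Lower Bounds

**Proof of Proposition 6.** Fix a large integer $k$. We use the standard operation of substituting digraphs for the nodes of a digraph. In a tournament whose out-degrees are at most $k$, an acyclic set has at most $k+1$ nodes, since its first node dominates the others. After substitution into such a tournament, an acyclic set meets at most $k+1$ blocks.

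*Step 1: A tournament of quadratics.* A *marked quadratic* is a pair $(f,t)$, where $f$ is a polynomial of degree at most 2 and $t\in\mathbb R$. Write $(f,t)\to(g,t')$ if $f(t)<g(t)$. In all of our families, distinct members satisfy $f(t)\ne g(t)$.

For $1\le i,j\le k$, let

$$f_i(X)=-iX,\qquad g_j(X)=1-X^2+jX.$$

Then $g_j(X)-f_i(X)=X\,(i+j-\psi(X))$, where $\psi(X)=X-1/X$. Mark $f_i$ at the negative solution of $\psi(t)=2i-\frac12$, and mark $g_j$ at the positive solution of $\psi(t)=2j+\frac12$. The edges are exactly

$$f_i\to f_{i'}\ (i<i'),\qquad g_j\to g_{j'}\ (j<j'),\qquad f_i\to g_j\ (j<i),\qquad g_j\to f_i\ (i\le j).$$

This is a tournament in which each $f_i$ has out-degree $k-1$ and each $g_j$ has out-degree $k$.

*Step 2: Adding one coefficient at a time.* We construct families $\mathcal F_m$ of marked quadratics with three properties:

- the digraph is a tournament on $mk^{m-1}$ nodes;
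- acyclic sets have size at most $(k+1)^{m-1}$;
- the coefficient of $X^2$ takes at most $m$ values.

Let $\mathcal F_1$ have one member. To substitute a family $\mathcal H$ for a member $(f,t)$, replace that member by

$$\bigl(f(X)+\sigma h((X-t)/\eta),\ t+\eta t'\bigr),\qquad (h,t')\in\mathcal H.$$

For $\sigma,\eta>0$, the digraph within the block is that of $\mathcal H$. If first $\eta$ and then $\sigma$ is chosen small enough, the edges between blocks are those of the original family.

Obtain $\mathcal F_{m+1}$ from the tournament of Step 1 by substituting $\mathcal F_m$ for each $f_i$, and a family of $k^{m-1}$ distinct constant polynomials for each $g_j$. Use the same $\eta$ and $\sigma$ in every block. The result is a tournament on $(m+1)k^m$ nodes, with acyclic sets of size at most $(k+1)^m$. The blocks replacing the $f_i$ together use at most $m$ coefficients of $X^2$. The other blocks use only $-1$.

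*Step 3: Passing to disks.* For a new small $\sigma>0$, replace each polynomial $f$ of $\mathcal F_s$ by $-X^2/2+\sigma f(X)$. This preserves the digraph. Write the result as $b-(X-a)^2/(2\rho)$. Then $\rho$ takes at most $s$ values, all tending to 1 as $\sigma\to0$.

Take the disk with radius $\rho$ and center $(\eta a,\eta^2b-\rho)$. At abscissa $\eta X$, its upper border has height

$$\eta^2\bigl(b-(X-a)^2/(2\rho)\bigr)+O(\eta^4).$$

If the quadratic was marked at $t$, mark this upper border at abscissa $\eta t$. For small $\eta$, we obtain a configuration $\mathcal D$ with the same digraph as $\mathcal F_s$. Its members can be made arbitrarily close to the unit disk with center $(0,-1)$ and mark at the origin.

*Step 4: The factor 2.* In complex notation, let $\zeta=\exp(2\pi\mathrm i/(2k+1))$. Consider the $2k+1$ marked unit disks with centers $\theta\zeta^j$ and directions $\mathrm i\zeta^j$. For the pair $j,j'$, the left side of (6) is $2\theta\sin\bigl(2\pi(j'-j)/(2k+1)\bigr)$, and the right side is $O(\theta^2)$. For small $\theta>0$, these disks therefore form a configuration whose digraph is a tournament with all out-degrees equal to $k$.

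Replace each of them by a congruent copy of $\mathcal D$, close enough to it that the edges between blocks are preserved. The resulting configuration $\mathcal C$ has at most $s$ radii, and its digraph is a tournament. It satisfies

$$|\mathcal C|=(2k+1)sk^{s-1},\qquad\alpha(\mathcal C)\le(k+1)^s.$$

The ratio of the two right-hand sides tends to $2s$ as $k\to\infty$. □

**Proof of Proposition 7.** Proposition 3 gives the upper bound. For the lower bound, take $\mathcal C$ from Proposition 6. Let $M=|\mathcal C|$, let $\kappa$ be its clearance, and fix a large integer $m$.

*Step 1: The map.* For each $a\in\mathcal C$, choose a short interval $J_a$ of the unit circle around $u_a$, and distinct vectors $u_1,\dots,u_m$ in order along $J_a$. Replace $a$ by a *group* of $m$ marked disks of radius $\rho_a$. The $i$th has center $c_a-\beta u_i$ and direction $u_i$. Take $J_a$ and $0<\beta<\min\{\kappa/4,\rho_a\}$ so small that every point $c_a-\beta u_i+\rho_av$ with $v\in J_a$ is within $\kappa/4$ of $p_a$.

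Call the result $\mathcal C'$. Edges between groups are those of $\mathcal C$. Within a group, every pair forms a directed two-cycle, because $|(\rho_a-\beta)u_i+\beta u_j|<\rho_a$ for $i\neq j$. Hence $\mathcal C'$ is a configuration with $\alpha(\mathcal C')=\alpha(\mathcal C)$.

Let $S=S(\mathcal C',\delta)$ for small $\delta$, and denote its bundles by $B_{a,i}$. By Proposition 5,

$$\mathrm{OPT}(S)\le(1+\varepsilon)\Lambda\bigl(\alpha(\mathcal C)+\delta Mm\bigr).\tag{8}$$

*Step 2: A clique of $G_R$ meets at most $m+2M$ bundles.* Suppose a clique has arcs in $B_{a,i}$, $B_{a,j}$, and $B_{a,k}$, where $i<j<k$. Let $c+\rho_av$ be a point of the middle arc, where $c$ is the center of its disk. This point is interior to a disk of each of the other two bundles, so (6) gives

$$\min\{\langle u_j-u_i,v\rangle,\ \langle u_j-u_k,v\rangle\}>-2\delta\rho_a/\beta.\tag{9}$$

If $v$ is not interior to $J_a$, then a shortest path along the unit circle from $v$ to $u_j$ contains $u_i$ or $u_k$. The left side of (9) is then negative. By compactness, it is bounded away from zero for such $v$. So for small $\delta$, inequality (9) forces $v\in J_a$.

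Thus the middle arc lies within $\kappa/4+2\delta$ of $p_a$. The disks in the bundles of a group $b\ne a$ have radius $\rho_b$ and centers within $\kappa/4+2\delta$ of $c_b$. For $\delta<\kappa/8$, the middle arc can be interior to one of them only if $a\to b$.

If the clique also met three bundles of group $b$, the two middle arcs would give $a\to b\to a$. This is impossible in a tournament. So the clique meets at most two bundles in every group but one, which proves the bound.

*Step 3: The fractional solution.* Let $x^{a,i}$ be the subdrawing vector of $B_{a,i}$ in an order that is optimal for its windows. Put

$$x=\frac1{m+2M}\sum_{a,i}x^{a,i}.$$

The summands have disjoint supports, so $x\le1/2$ and (∗) applies. Each summand satisfies (5), so Step 2 shows that $x$ does too. Its objective value is at least $(1-\varepsilon)\Lambda Mm/(m+2M)$. Together with (8), this gives

$$\frac{\mathrm{LP}(S)}{\mathrm{OPT}(S)}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac m{m+2M}\cdot\frac M{\alpha(\mathcal C)+\delta Mm}.$$

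Choose $\varepsilon$ small, then $m$ large, and then $\delta$ small. The right side then exceeds any prescribed number below $2s$. All radii of $S$ lie in $[1-\varepsilon,1+\varepsilon]$. □

**Proof of Proposition 8.** Nivasch et al. (2014, Theorem 5) proved the following for perfect squares $m$. If $m$ unit disks are centered on a $\sqrt m\times\sqrt m$ grid whose spacing tends to zero, the limiting visible length of every order is $O(m^{2/3})$. There are finitely many orders, and visible length is continuous in the centers of distinct disks. Hence there is a map $S_0=\{D_1,\dots,D_m\}$ of unit disks with $\mathrm{OPT}(S_0)=O(m^{2/3})$ and with no point on three borders.

Replace each $D_i$ by the *group* of translates $D_i+(j\eta,0)$, $1\le j\le m$, where $\eta>0$ is small. The resulting map $S$ has $n=m^2$ disks.

Given an order of $S$, order $S_0$ according to the top disks of the groups. Let $p$ be on the border of $D_i$, at distance greater than $m\eta$ from the other borders of $S_0$. Suppose that $p+(j\eta,0)$ is visible on the $j$th translate. If $p$ is interior to $D_k$, then this translate is above all of group $k$. So $p$ is visible in $S_0$. The length of the excluded points tends to zero with $\eta$. Hence $\mathrm{OPT}(S)=O(m^{5/3})$ for small $\eta$.

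For each $k\in\{1,\dots,m\}$, stack group $i$ from the top down by increasing $|j-k|$. By (6), translates with $j\ge k$ show their right halves, and translates with $j\le k$ show their left halves. Let $y^i$ be the average of these $m$ subdrawing vectors. Its objective value is at least $\pi m$. An arc of group $i$ that is interior to all other disks of the group has $y_r^i=1/m$. By (6), only the first and last translates have such arcs.

Consider a face clique with face $f$, and the contribution of $y^i$ to it.

- If no disk of group $i$ contains $f$, the contribution is 0.
- If all of them contain $f$, it is at most $2/m$.
- Otherwise it is at most 1, and $f$ lies within $m\eta$ of the border of $D_i$.

For small $\eta$, the last case occurs for at most two groups. The total is therefore at most 4. By (∗), the vector $\frac14\sum_iy^i$ is feasible for the face relaxation. Thus $\mathrm{LP}_F(S)\ge\pi m^2/4$, and the ratio is $\Omega(m^{1/3})=\Omega(n^{1/6})$. □

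**Proof of Proposition 9.** There is a constant $\gamma_0>0$ such that, unless P = NP, maximum independent set in graphs of maximum degree 3 has no polynomial-time $(1-\gamma_0)$-approximation (Alimonti and Kann 2000). Let $\Gamma$ be such a graph, with nodes $1,\dots,\nu$, edges $1,\dots,\mu$, and independence number $\alpha_0$. We may assume that $\nu$ is large.

*Step 1: The configuration.* Put

$$h=\nu^{-2},\quad\lambda=h^2,\quad\eta=h^5,\quad e(\theta)=(\cos\theta,\sin\theta),\quad\theta_j=\pi/2+jh.$$

Label the two ends of edge $j$ by $\sigma=\pm1$. To an end $(j,\sigma)$ at node $v$, assign an angle $\phi_{j\sigma}\in\{(10v-1)h,\,10vh,\,(10v+1)h\}$, using different angles for different ends. Define the following marked unit disks.

- $N_v$ has mark $(1+\eta\cos5h)\,e(10vh)$ and direction $(3/5,-4/5)$.
- $L_{j\sigma}$ has center $\eta\, e(\phi_{j\sigma})$ and direction $e(\theta_j+3\sigma\lambda)$.
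- $E_{j\sigma}$ has center $(2-9\lambda^2)\,e(\theta_j+\sigma\lambda)$. Its mark is the first point of its border on the ray from the origin in direction $e(\theta_j-\sigma\lambda)$.

*Step 2: The digraph.* The squared distance between $(1-z)e(\theta+\psi)$ and $(2-9\lambda^2)e(\theta)$ is

$$(1+z-9\lambda^2)^2+2(2-9\lambda^2)(1-z)(1-\cos\psi).\tag{10}$$

For $z=O(\lambda^2)$ and $\psi=O(\lambda)$, this equals $1+2(z+\psi^2-9\lambda^2)+O(\lambda^4)$. Taking $|\psi|=2\lambda$ shows that each $E$-mark is at distance $1-5\lambda^2+O(\lambda^4)$ from the origin. Note also that $\eta=o(\lambda^2)$. We now go through all pairs.

(a) *$L$-marks and $E$-marks against $E$-disks.* The mark of $E_{j\sigma}$ is inside $E_{j,-\sigma}$, since there $\psi=0$ and $z\sim5\lambda^2$. The mark of $L_{j\sigma}$ is within $\eta$ of a point with $z=0$. It is inside $E_{j\sigma}$, where $|\psi|=2\lambda$, and outside $E_{j,-\sigma}$, where $|\psi|=4\lambda$. For an $E$-disk of another edge we have $|\psi|\ge h/2$, so (10) is at least $1+\Omega(h^2)$ and both marks are outside.

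(b) *$E$-marks against $L$-disks.* Every $E$-mark is inside every $L$-disk, because the centers of the latter are at distance $\eta$ from the origin.

(c) *$N$-marks against $L$-disks.* The distance from the mark of $N_v$ to $\eta e(\phi)$ is

$$1+\eta\bigl(\cos5h-\cos(\phi-10vh)\bigr)+O(\eta^2).$$

For an end at $v$ we have $|\phi-10vh|\le h$. For any other end, $9h\le|\phi-10vh|=o(1)$. So $N_v\to L_{j\sigma}$ exactly when the end $(j,\sigma)$ is at $v$.

(d) *The remaining mixed pairs.* The $L$-marks and $E$-marks tend to $(0,1)$ and the $N$-centers tend to $(2/5,4/5)$, so these marks are inside all $N$-disks. The $N$-marks tend to $(1,0)$ and the $E$-centers tend to $(0,2)$, so no $N$-mark is inside an $E$-disk.

(e) *Two $L$-disks or two $N$-disks.* The difference $\Delta$ of their centers satisfies $\Omega(\eta h)\le|\Delta|=o(1)$ and makes an angle $o(1)$ with the vertical. Their directions are $(0,1)+o(1)$ in the first case and $(3/5,-4/5)$ in the second. By (6), the edge points to the disk whose center has the larger ordinate in the first case, and the smaller ordinate in the second. The margin is $\Omega(|\Delta|)$. Each of the two kinds thus induces a transitive tournament.

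In every case the distance from mark to border is $\Omega(h^7)$, so this also bounds the clearance.

Let $\Gamma'$ be obtained from $\Gamma$ by replacing each edge $j$, with ends $+1$ at $v$ and $-1$ at $v'$, by the path

$$N_v,\ L_{j,1},\ E_{j,1},\ E_{j,-1},\ L_{j,-1},\ N_{v'}.$$

The directed two-cycles of the configuration are exactly the edges of $\Gamma'$. Every other directed edge lies in one of the two transitive tournaments or goes forward in the sequence $E,L,N$. Hence the acyclic sets are exactly the independent sets of $\Gamma'$.

*Step 3: The reduction.* We use the subdivision argument of Poljak (1974). An independent set of $\Gamma$ extends by two inner nodes on each path. Conversely, an independent set of $\Gamma'$ has at most two inner nodes on each path, and at most one if it contains both ends. If it has size $k$, deleting one end in each such case leaves an independent set of $\Gamma$ of size at least $k-2\mu$. The independence number of $\Gamma'$ is therefore $\alpha_0+2\mu$. This is at most $13\alpha_0$, because $2\mu\le3\nu$ and $\alpha_0\ge\nu/4$.

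Round the centers to rational points and the directions to rational unit vectors, with error $o(h^7)$ and $O(\log\nu)$ bits. The resulting configuration $\mathcal C$ has the same digraph and clearance $\Omega(h^7)$. Put $\gamma=\gamma_0/14$. Choose $\delta$ smaller than both a third of the clearance and $\gamma/|\mathcal C|$, with $1/\delta$ an integer bounded by a polynomial in $\nu$. By Proposition 4, the map $S(\mathcal C,\delta)$ can be built in polynomial time. It consists of unit disks with rational centers.

By Proposition 5, an order of visible length at least $(1-\gamma)\mathrm{OPT}$ yields an acyclic set of size at least $(1-\gamma)(\alpha_0+2\mu)-\gamma$. This in turn yields an independent set of $\Gamma$ of size at least

$$\alpha_0-13\gamma\alpha_0-\gamma\ge(1-\gamma_0)\alpha_0.$$

A polynomial-time algorithm for finding such an order would therefore imply P = NP. □
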